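# Nearly Tight Regret Bounds for Online Portfolio Selection with Sampled and Inaccurate Predictions in Oblivious Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Agrawal (2025) introduced a version of Online Portfolio Selection (OPS) in which the investor receives a predicted distribution before each period. For $n$ assets and $T$ periods, their static regret guarantee is $O(n\log T)$ even when the predictions are accurate. We determine how far this can be lowered in an *oblivious* market, where the true and predicted distributions are arbitrary but fixed in advance, and returns are independent.

Suppose that the total variation errors of the predictions sum to at most $C$, and that the investor can draw $k$ samples from each prediction ($k=\infty$ means full access). For $T\ge\max(n,16)$, we prove that the minimax expected static regret is

$$\frac{n-1}{2}\left[\log N+\frac1{k+1}\log\frac{T}{nN}\right]\pm O(n\log\log T),\qquad N=\min\left\{\frac Tn,\ 1+\frac{C^2}{n^2}\right\}.$$

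Up to the additive term, $k$ samples from correct predictions divide the regret by $k+1$, and an average error of $\sqrt{n/T}$ per period removes the whole benefit. The lower bound holds even if the investor allocates $kT$ samples adaptively over time. The upper bound is attained without knowledge of $C$, by an algorithm whose running time is exponential in $n$. For correct predictions and at most $k$ samples in each period, our bounds match up to $O(n)$.

**Keywords:** Online Portfolio Selection, Distributional predictions, Minimax regret, Lower bounds, Universal portfolios.

## 1. Introduction

In the OPS problem of Cover (1991), an investor repeatedly divides her capital among $n$ assets. In period $t$ she holds a portfolio $w_t$ in the simplex $\Delta_n$, and a nonzero return vector $r_t\in\mathbb R^n_+$ multiplies her capital by $r_t^\top w_t$. With $f_t(w)=-\log(r_t^\top w)$, her static regret is

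$$\mathrm{Reg}=\sum_{t=1}^T f_t(w_t)-\min_{w\in\Delta_n}\sum_{t=1}^Tf_t(w).$$

Putta and Agrawal (2025) give the investor a predicted distribution $D_t$ before she trades. They measure its accuracy against the realized return, so their model of a perfect prediction is a point mass at $r_t$. A forecaster who reports the true law of a random return is also right, but their error term charges that forecaster for the randomness of the market.

We instead compare $D_t$ with the true law $P_t$ of $r_t$. We also account for the way a prediction is accessed. It is often a simulator, from which the investor can only draw samples. We call these samples *scenarios*.

---

**OPS with Sampled Predictions - Interaction Protocol:**

The market secretly fixes an *instance* $(P_t,D_t)_{t=1}^T$ of distributions on $\mathbb R^n_+\setminus\{0\}$

**for** $t=1$ *to* $T$ **do**

$\quad$ The investor draws independent scenarios from $D_t$ and decides when to stop

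$\quad$ She chooses $w_t\in\Delta_n$ using everything she has seen

$\quad$ A return $r_t\sim P_t$ is drawn independently and shown to her

**end**

---

An investor with *budget* $k$ draws at most $kT$ scenarios in total. Budget $k=\infty$ means that she sees $D_t$ itself in period $t$. She knows $T$ and may randomize. The error of an instance is

$$\mathrm{Err}=\sum_{t=1}^T\mathrm{TV}(P_t,D_t).$$

We assume neither stationarity nor any bound on the returns. In particular, every deterministic return sequence is allowed. Our question is how small the expected static regret can be made, uniformly over instances with $\mathrm{Err}\le C$.

### 1.1. Notation

Throughout, $n\ge2$, $d=n-1$ and $T\ge\max(n,16)$. Logarithms are natural unless a base is shown, and $\mathrm{TV}(P,D)=\sup_A|P(A)-D(A)|$. The unit vectors are $e_1,\dots,e_n$, and their sum is $\mathbf 1$. Rescaling a return does not change the regret, so we scale every return and scenario to have largest entry $1$. All losses are then non-negative. With the convention $1/(\infty+1)=0$, define

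$$\Phi(k,C)=\frac d2\left[\log N+\frac1{k+1}\log\frac T{nN}\right],\qquad N=\min\left\{\frac Tn,\ 1+\frac{C^2}{n^2}\right\}.$$

This function is non-decreasing in $C$.

To *split* capital among strategies is to give each its own account and never transfer money between accounts. The combined loss exceeds that of an account with initial share $p$ by at most $\log(1/p)$.

## 2. Prior Works and Our Contributions

### 2.1. Worst-Case and Data-Dependent Regret Bounds

Without predictions, the minimax regret for fixed $n$ is $\frac d2\log T+O(1)$ (Ordentlich and Cover, 1998). A *universal portfolio* splits capital among all constant portfolios according to a prior. We write UP for the one with the Dirichlet$(\frac12,\dots,\frac12)$ prior. Cover and Ordentlich (1996) prove that its regret on any $M$ returns is at most $\log\frac{\Gamma(1/2)\Gamma(M+n/2)}{\Gamma(n/2)\Gamma(M+1/2)}$. For $M\ge n$, convexity bounds this quantity as follows:

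$$\sum_{t=0}^{M-1}\log\Big(1+\frac d{2t+1}\Big)\le\int_0^M\log\Big(1+\frac d{2x}\Big)dx\le\frac d2\log\frac Mn+2d.\tag{1}$$

Bounds that adapt to the variation of the realized returns appear in Chiang et al. (2012), Hazan and Kale (2015) and Tsai et al. (2023). That variation can be linear in $T$ even when the law of every return is known.

### 2.2. OPS with Predicted Returns

The closest work is Putta and Agrawal (2025). With logarithmic utility, their OEU-LB-FTRL algorithm has regret $O(n\log T+\sqrt{nE_T\log T})$, where

$$E_T=\sum_{t=1}^T\left\|\mathbb E_{r\sim D_t}\Big[\frac{r\circ w_t}{r^\top w_t}\Big]-\frac{r_t\circ w_t}{r_t^\top w_t}\right\|_2^2$$

and $\circ$ is the entrywise product. If $P_t=D_t$ is uniform on the unit vectors, then $E_T=(1-1/n)T$, although $\mathrm{Err}=0$. Their BoB-OPS algorithm stays within $\log(T+1)$ of an expected utility investor. Its static regret guarantee is $n\log(T+1)$ at every level of accuracy. More recently, MohammadpourAzari et al. (2026) studied untrusted portfolio signals against a different benchmark, which switches among three given actions.

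We show that the optimal guarantee in oblivious markets is $\Phi(k,C)\pm O(n\log\log T)$. To our knowledge, neither the dependence on $k$ nor the dependence on $C$ was known. Table 1 compares the results.

Table 1: Static Regret Guarantees in Oblivious Markets

| Algorithm | Access to predictions | Error | Expected regret |
|---|---|---|---|
| UP | none | any | $\le\frac d2\log\frac Tn+O(n)$ |
| OEU-LB-FTRL | $D_t$ | any | $O(n\log T+\sqrt{nT\log T})$ |
| BoB-OPS | $D_t$ | any | $\le n\log(T+1)$ |
| SI-UP (Theorem 3) | $k$ per period | $0$ | $\le\frac d{2(k+1)}\log\frac Tn+O(n)$ |
| Every algorithm (Theorem 7) | $k$ per period | $0$ | $\ge\frac d{2(k+1)}\log\frac Tn-O(n)$ |
| Local SI-UP (Theorem 5) | $k$ per period | $\le C$ | $\le\Phi(k,C)+O(n\log\log T)$ |
| Every algorithm (Theorem 8) | $kT$ in total | $\le C$ | $\ge\Phi(k,C)-O(n\log\log T)$ |

### 2.3. Distributional Predictions in Other Problems

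Diakonikolas et al. (2021) study online algorithms that receive distributional advice through samples. Guarantees that degrade with the distance between a predicted and a true distribution are known for ski rental (Cui and Dinitz, 2026) and for binary search (Dinitz et al., 2024; sharpened in arXiv:2612.49837). For binary search the dependence on the error is also logarithmic.

### 2.4. Techniques

Exchanging a sample with the real observation is a familiar device, for example in single-sample prophet inequalities (Rubinstein et al., 2020). Our lower bounds use the classical Bayesian method from universal coding (see Clarke and Barron, 1990). For correct predictions of i.i.d. unit-vector returns, that theory already suggests the factor $1/(k+1)$.

We add two ingredients. The first is a localization that preserves this factor under arbitrary drift and inaccurate predictions. The second is a two-stage market that defeats both approximate predictions and adaptive sampling.

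We also need to bound the advantage of choosing a portfolio in hindsight. Horizon-free bounds are known for multinomial data (Agrawal, 2020) and for a single betting fraction (Ming et al., 2026). Lemma 1 is an auxiliary version that suffices here. Its proof combines the shrinking argument of Blum and Kalai (1999) with fractional likelihood moments, as in Zhang (2006).

## 3. Scenario-Interleaved UP

We first replace the hindsight comparator by a non-random one.

**Lemma 1** *Let $r_1,\dots,r_T$ be independent, and let $K\subseteq\Delta_n$ be compact and convex, of dimension $d$. Then $\sum_t\mathbb Ef_t$ attains a finite minimum on $K$ at some point $u^\circ$, and*

$$Z=\max_{u\in K}\prod_{t=1}^T\frac{r_t^\top u}{r_t^\top u^\circ}\qquad\text{satisfies}\qquad\mathbb EZ^{1/8}\le3^{d/2}.$$

Unless stated otherwise, $u^\circ$ refers to $K=\Delta_n$. Jensen's inequality gives $\mathbb E\log Z\le4d\log3$, so every algorithm satisfies

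$$\mathbb E\,\mathrm{Reg}\le\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(u^\circ)\big)+4.4\,d.\tag{2}$$

Our reduction runs an ordinary OPS algorithm on a longer sequence, in which each real return is hidden among the scenarios of its period.

---

**Algorithm 1:** Scenario Interleaving, $\mathrm{SI}(\mathcal A)$

Input: a deterministic OPS algorithm $\mathcal A$ and an integer $k\ge0$

**for** $t=1$ *to* $T$ **do**

$\quad$ Draw $k$ scenarios from $D_t$, and draw $J_t$ uniformly from $\{0,\dots,k\}$

$\quad$ Feed the first $J_t$ scenarios to $\mathcal A$ as if they were returns

$\quad$ Let $w_t$ be the portfolio that $\mathcal A$ now proposes

$\quad$ Observe $r_t$ and feed it to $\mathcal A$, followed by the remaining scenarios

**end**

---

**Lemma 2** *Let $u\in\Delta_n$ have finite expected loss. Suppose that $\mathcal A$ has regret at most $B$ against $u$ on every sequence of length $(k+1)T$. If $\mathrm{Err}=0$, then $\mathrm{SI}(\mathcal A)$ satisfies*

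$$\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\frac B{k+1}.$$

*If every portfolio $w$ proposed by $\mathcal A$ satisfies $e^{-\delta}u\le w\le e^\delta u$ entrywise, then on every instance the same expectation is at most $\frac B{k+1}+4\delta\,\mathrm{Err}$.*

The algorithm SI-UP splits its capital equally between $\mathrm{SI}(\mathrm{UP})$ and a copy of UP that sees only real returns.

**Theorem 3** *For every integer $k\ge0$ and every instance with $\mathrm{Err}=0$, SI-UP satisfies*

$$\mathbb E\,\mathrm{Reg}\le\frac d{2(k+1)}\log\frac Tn+7n.$$

*On every sequence of returns and scenarios, it satisfies $\mathrm{Reg}\le\frac d2\log\frac Tn+2n$.*

The reduction also applies to efficient algorithms. VB-FTRL (Jézéquel et al., 2022) runs in polynomial time and has regret $O(n\log(M+n))$ on $M$ returns. Using it in place of UP with $k=\lceil\log T\rceil$ gives a polynomial-time algorithm. Its expected regret is $O(n)$ when $\mathrm{Err}=0$, and its regret is $O(n\log T)$ on every sequence.

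## 4. Local Scenario-Interleaved UP

By Lemma 2, wrong scenarios do little harm to an algorithm confined to a small region. We therefore cover the relevant part of the simplex by small cells. Scenarios guide the investment within each cell, and real returns alone determine how much capital each cell holds.

For $z\in\mathbb R^d$, let

$$\sigma(z)=\frac{(e^{z_1},\dots,e^{z_d},1)}{1+\sum_ie^{z_i}}.$$

If $\|z-z'\|_\infty\le a$, then corresponding entries of $\sigma(z)$ and $\sigma(z')$ are within a factor $e^{2a}$. Let $\mathrm{UP}(c,\rho)$ be the universal portfolio whose prior is the law of $\sigma(z)$, with $z$ uniform on $c+[-\rho,\rho]^d$.

**Lemma 4** *Let $u=\sigma(z)$ with $\|z-c\|_\infty\le\rho/2$. On any $M$ returns, the regret of $\mathrm{UP}(c,\rho)$ against $u$ is at most*

$$\frac d2\log\Big(4+\frac{\rho^2M}n\Big)+\frac n6.$$

*Each of its portfolios $w$ satisfies $e^{-3\rho}u\le w\le e^{3\rho}u$.*

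Put $\Lambda=\log(T+n)$. For $0<\rho\le1$, let $\mathcal G_\rho=\{c\in\rho\mathbb Z^d:\|c\|_\infty\le\Lambda+\rho/2\}$. Then $|\mathcal G_\rho|\le(4\Lambda/\rho)^d$.

---

**Algorithm 2:** Local SI-UP

Give half of the capital to UP, run on the real returns only

Divide the rest equally among the radii $\rho=2^{-j}$, $j=0,\dots,\lceil\frac12\log_2(T/n)\rceil$

Divide the share of radius $\rho$ equally among the accounts $\mathrm{SI}(\mathrm{UP}(c,\rho))$, $c\in\mathcal G_\rho$

Run all interleaved accounts with the same $k$ scenarios in each period

---

**Theorem 5** *For every integer $k\ge0$ and every instance, Local SI-UP satisfies*

$$\mathbb E\,\mathrm{Reg}\le\Phi(k,\mathrm{Err})+n\log\log(T+n)+21n.$$

*On every sequence of returns and scenarios, it satisfies $\mathrm{Reg}\le\frac d2\log\frac Tn+2n$.*

An investor who sees $D_t$ can generate $\lceil\log T\rceil$ scenarios herself. Since $\Phi(\lceil\log T\rceil,C)\le\Phi(\infty,C)+d/2$, the theorem extends to $k=\infty$ with $22n$ in place of $21n$.

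## 5. Lower Bounds

For $\theta\in\Delta_n$, let $H_\theta$ be the law that gives $e_i$ probability $\theta_i$. For $q\in(0,1]$, let $H^q_\theta=qH_\theta+(1-q)\delta_{\mathbf 1}$. The return $\mathbf 1$ changes no one's wealth and reveals nothing about $\theta$.

**Lemma 6** *Let $\theta\sim\mathrm{Dirichlet}(2,\dots,2)$ and $P_t=H_\theta^{q_t}$, with non-random $q_t$. Let $m_t$ count the unit vectors among $r_1,\dots,r_{t-1}$. Suppose that for each $t\le T_0$, given all that the investor knows when choosing $w_t$, the law of $\theta$ is Dirichlet with parameters at least $2$ and parameter sum $A_t\ge2n+m_t$. Then, averaging over $\theta$ as well,*

$$\mathbb E\,\mathrm{Reg}\ge\frac d2\sum_{t=1}^{T_0}\frac{q_t}{\mathbb EA_t}-\frac n{12}.$$

**Theorem 7** *If an algorithm draws at most $k$ scenarios in each period, then some instance with $\mathrm{Err}=0$ has*

$$\mathbb E\,\mathrm{Reg}\ge\frac d{2(k+1)}\log\frac Tn-n.$$

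*Moreover, one instance with $\mathrm{Err}=0$ forces $\mathbb E\,\mathrm{Reg}\ge d/10$ for every algorithm, even with $k=\infty$.*

The instances in Theorem 7 are i.i.d., so an investor could beat its first bound by drawing all $kT$ scenarios in the first period. Our main lower bound withstands this, and it also accounts for prediction error.

**Theorem 8** *For every $k\in[0,\infty]$, every $C\ge0$ and every algorithm with budget $k$,*

$$\sup_{\text{instances with }\mathrm{Err}\le C}\mathbb E\,\mathrm{Reg}\ \ge\ \Phi(k,C)-2n\log\log T-5n.$$

The market has two stages. In the first, the predictions are estimated from a private data stream that grows more slowly than the public one. They fit within the error allowance, yet add almost nothing to what the investor knows. In the second, the predictions are correct, but informative returns start out rare and become exponentially more frequent. Scenarios drawn early are then soon outweighed by newer data.

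### 5.1. Robustness and Consistency

Fix $n$ and an integer $k$, and let $C=T^\beta$ with $\beta\ge0$. By Theorems 5 and 8, the minimax expected regret is

$$\frac{n-1}2\cdot\frac{1+k\min(2\beta,1)}{k+1}\,\log T+O(\log\log T).$$

With full access to $D_t$, the coefficient of $\log T$ is $(n-1)\min(\beta,\frac12)$. Three further consequences follow.

- With correct predictions and full access, the optimal expected regret is $\Theta(n)$. If the number of scenarios per period is capped at $k$, regret $O(n)$ is attainable exactly when $k+1=\Omega(\log(T/n))$.
- For fixed $n$, a total of $o(T)$ scenarios does not change the leading term $\frac d2\log T$, even if all predictions are correct.
- Robustness is almost free. Our algorithms stay within $\log2$ of UP on every sequence. One more split keeps them within $\log 2$ of any given expected utility investor, and adds $\log2$ to the other bounds.

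## 6. More Regret Bounds

We now change one feature of the protocol at a time.

### 6.1. Predictions that React to Past Returns

Some restriction like obliviousness is necessary. The next statement is an instance of the usual minimax duality (Abernethy et al., 2009).

**Proposition 9** *If $P_t=D_t$ may depend on $r_1,\dots,r_{t-1}$, then there is a market in which every algorithm with $k=\infty$ has $\mathbb E\,\mathrm{Reg}\ge\frac d2\log\frac Tn-n$.*

### 6.2. Adversarially Rewritten Returns

The logarithmic dependence on $C$ survives, with a larger constant in our bound, when only the predictions are fixed in advance.

**Theorem 10** *Fix $D_1,\dots,D_T$ and draw $\tilde r_t\sim D_t$ independently. An adversary sees all the draws and produces $r_1,\dots,r_T$ by replacing some of them with arbitrary returns, at most $C$ in expectation. An algorithm that knows $C$ and has $k=\infty$ can guarantee*

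$$\mathbb E\,\mathrm{Reg}\le10\,d\log\big(4\Lambda(1+C/n)\big)+14n.$$

By maximal coupling, this model contains every instance with $\mathrm{Err}\le C$, so Theorem 8 applies to it as well.

### 6.3. Scenarios Delivered in Advance

With correct predictions and one scenario per period, the minimax regret is $\frac d4\log\frac Tn\pm O(n)$. This growth comes entirely from the time at which the scenarios arrive.

**Theorem 11** *Suppose that $\mathrm{Err}=0$ and that the investor receives one independent scenario from each of $D_1,\dots,D_T$ before the first period. Then she can guarantee $\mathbb E\,\mathrm{Reg}\le7d$.*

## 7. Conclusion

For oblivious markets, we determined the minimax expected static regret as a function of the number of scenarios and the total variation error, up to an additive $O(n\log\log T)$. Three questions remain open. The first is the exact second-order term. The second is whether the bound of Theorem 5 can be attained in time polynomial in $n$. The third is the optimal leading constant against the adversary of Theorem 10.

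## Appendix A. Proofs from Section 3 and Section 4

**Proof of Lemma 1.** The function $\sum_t\mathbb Ef_t$ is lower semicontinuous by Fatou's lemma, and it is finite at every strictly positive portfolio. Hence $u^\circ$ exists, and $r_t^\top u^\circ>0$ almost surely. For $u\in K$, define

$$X_t(u)=\frac{r_t^\top u}{r_t^\top u^\circ},\qquad L(u)=\prod_tX_t(u),\qquad h(u)=\sum_t\mathbb E\big[1-\sqrt{X_t(u)}\big].$$

Optimality of $u^\circ$ gives $\sum_t\mathbb E\,\varepsilon^{-1}\log(1+\varepsilon(X_t(u)-1))\le0$ for $0<\varepsilon\le\frac12$. The integrands are at least $-2\log2$ and increase to $X_t(u)-1$ as $\varepsilon\downarrow0$. Therefore

$$\sum_t\mathbb E[X_t(u)-1]\le0.\tag{3}$$

In particular, $0\le h(u)\le T$.

For all $x\ge0$, we have

$$\Big(\frac{1+2x}3\Big)^{-1/4}-1\le1-\sqrt x+\frac{x-1}3.$$

Indeed, both sides have value $0$ and derivative $-\frac16$ at $x=1$. Since $(1+2x)/3\ge x^{2/3}$, the second derivative on the left is at most $\frac5{36}x^{-3/2}$. On the right it is $\frac14x^{-3/2}$.

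Let $v(u)=(u^\circ+2u)/3$, so that $X_t(v(u))=(1+2X_t(u))/3$. Independence, the bound $y\le e^{y-1}$, the last display and (3) give

$$\mathbb EL(u)^{1/2}\le e^{-h(u)},\qquad\mathbb EL(v(u))^{-1/4}\le e^{h(u)}.\tag{4}$$

Using $d$-dimensional volume on $K$, put

$$G=\int_Ke^{-h(u)}du,\qquad I_1=\int_KL(u)^{1/2}du,\qquad I_2=\int_Ke^{-2h(u)}L(v(u))^{-1/4}du.$$

By (4), $\mathbb EI_1\le G$ and $\mathbb EI_2\le G$.

Let $\hat u$ maximize $L$ on $K$. The map $u\mapsto(\hat u+v(u))/2$ sends $K$ into itself and multiplies volume by $3^{-d}$. Log-concavity of $L$, followed by the Cauchy–Schwarz inequality, yields

$$I_1\ge3^{-d}Z^{1/4}\int_KL(v(u))^{1/4}du\ge3^{-d}Z^{1/4}\frac{G^2}{I_2}.$$

Thus $Z^{1/8}\le3^{d/2}\sqrt{I_1I_2}/G$. Finally, $\mathbb E\sqrt{I_1I_2}\le\sqrt{\mathbb EI_1\,\mathbb EI_2}\le G$. ∎

**Proof of Lemma 2.** Condition on everything before period $t$. Let $x=(x_0,\dots,x_k)$ be the vectors fed to $\mathcal A$ in that period, in order. The loss of $\mathcal A$ on $x_j$, minus that of $u$, is a function $\phi_j(x)$ whose definition does not involve $J_t$. Write $\bar\phi=\frac1{k+1}\sum_j\phi_j$. The investor's excess loss in this period is $\phi_{J_t}(x)$.

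If $P_t=D_t$, then $x$ has law $D_t^{\otimes(k+1)}$ and is independent of $J_t$. Hence $\mathbb E\phi_{J_t}=\mathbb E\bar\phi$. These expectations are defined because losses are non-negative and $u$ has finite expected loss.

In the second case, $|\phi_j|\le\delta$. Given $J_t=j$, the law $Q_j$ of $x$ is a product with $P_t$ in position $j$ and $D_t$ elsewhere. Its total variation distance from $D_t^{\otimes(k+1)}$ is $\mathrm{TV}(P_t,D_t)$. The functions $\phi_j-\bar\phi$ take values in $[-2\delta,2\delta]$ and sum to zero over $j$. Replacing each $Q_j$ by $D_t^{\otimes(k+1)}$ therefore gives

$$\mathbb E[\phi_{J_t}-\bar\phi]=\frac1{k+1}\sum_{j=0}^k\mathbb E_{Q_j}[\phi_j-\bar\phi]\le4\delta\,\mathrm{TV}(P_t,D_t).$$

In both cases, the sum of $\bar\phi$ over all periods is the regret of $\mathcal A$ against $u$ divided by $k+1$. This is at most $B/(k+1)$. ∎

**Proof of Theorem 3.** By (1), Lemma 2 applies with $u=u^\circ$ and $B=\frac d2\log\frac{(k+1)T}n+2d$. Using (2) and $\frac{\log(k+1)}{k+1}\le\frac1e$, we obtain

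$$\mathbb E\,\mathrm{Reg}\le\frac d{2(k+1)}\log\frac Tn+\frac d{2e}+2d+4.4d+\log2.$$

The last four terms sum to at most $7n$. The second claim follows from (1), applied to the other account. ∎

**Proof of Lemma 4.** Let $s=(4/\rho^2+M/n)^{-1/2}$, so that $s\le\rho/2$ and $Ms^2\le n$. The box $z+[-s,s]^d$ has prior mass $(s/\rho)^d$.

Let $\xi$ be uniform on $[-s,s]^d$, and put $\xi_n=0$. For a return $r$, let $p_i=r_iu_i/r^\top u$. Then

$$\log\frac{r^\top\sigma(z+\xi)}{r^\top u}=\log\sum_{i=1}^np_ie^{\xi_i}-\log\sum_{i=1}^nu_ie^{\xi_i}.$$

The first logarithm on the right is at least $\sum_ip_i\xi_i$, which has mean zero. By Jensen's inequality, the second has mean at most $\log(\sinh(s)/s)\le s^2/6$. Summing over the $M$ returns and using Jensen's inequality again, the wealth of $\mathrm{UP}(c,\rho)$ is at least $(s/\rho)^de^{-Ms^2/6}$ times that of $u$. This proves the regret bound.

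Every portfolio of $\mathrm{UP}(c,\rho)$ is an average of points $\sigma(z')$ with $\|z'-z\|_\infty\le3\rho/2$. This proves the last claim. ∎

**Proof of Theorem 5.** The bound on every sequence follows from (1). Let $N$ be defined with $C=\mathrm{Err}$. If $N=T/n$, that bound also proves the first claim. Assume therefore that $N=1+\mathrm{Err}^2/n^2<T/n$.

One of the radii satisfies $\frac12N^{-1/2}<\rho\le N^{-1/2}$. For this radius, $\rho\,\mathrm{Err}\le n$.

Let $u=(Tu^\circ+\mathbf 1)/(T+n)$. On every sequence, its total loss exceeds that of $u^\circ$ by at most $T\log(1+n/T)\le n$. Its entries lie in $[e^{-\Lambda},1]$, so $u=\sigma(z)$ with $\|z\|_\infty\le\Lambda$. Choose $c\in\mathcal G_\rho$ with $\|z-c\|_\infty\le\rho/2$. The pair $(c,\rho)$ depends only on the instance.

There are at most $2\Lambda$ radii, so this account has initial share at least $(4\Lambda)^{-1}(8\Lambda\sqrt N)^{-d}$. Lemma 4, Lemma 2 with $\delta=3\rho$, and (2) give

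$$\begin{aligned}\mathbb E\,\mathrm{Reg}\le{}&\log(4\Lambda)+d\log(8\Lambda)+\frac d2\log N\\&+\frac1{k+1}\left[\frac d2\log\Big(4+\frac{(k+1)T}{nN}\Big)+\frac n6\right]+12n+n+4.4d.\end{aligned}$$

Since $T\ge nN$, the logarithm in brackets is at most $\log(k+5)+\log\frac T{nN}$. Also, $\frac{\log(k+5)}{k+1}\le\log5$. The right side is therefore at most

$$\Phi(k,\mathrm{Err})+n\log\Lambda+\log4+d\big(\log8+\tfrac12\log5+4.4\big)+\tfrac{79}6n\le\Phi(k,\mathrm{Err})+n\log\Lambda+21n.\qquad∎$$

## Appendix B. Proofs from Section 5

**Proof of Lemma 6.** Comparing the investor with the portfolio $\theta$ gives

$$\mathbb E\,\mathrm{Reg}\ge\sum_{t=1}^Tq_t\,\mathbb E\,\mathrm{KL}(\theta\|w_t).$$

Each term is non-negative, so we keep only $t\le T_0$. Let $\mathbb E_t$ denote expectation given the investor's information when choosing $w_t$. Let $a_1,\dots,a_n$ be the posterior parameters, with sum $A_t$.

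The function $w\mapsto\mathbb E_t\mathrm{KL}(\theta\|w)$ is minimized at $w_i=a_i/A_t$. With $\psi$ the digamma function, we use the standard facts

$$\mathbb E_t[\theta_i\log\theta_i]=\frac{a_i}{A_t}\big(\psi(a_i+1)-\psi(A_t+1)\big),\qquad\mathbb E_t\frac1{\theta_i}=\frac{A_t-1}{a_i-1},$$

$$\frac1{2x}-\frac1{12x^2}\le\psi(x+1)-\log x\le\frac1{2x}\qquad(x>0).$$

They imply

$$\mathbb E_t\mathrm{KL}(\theta\|w_t)\ge\frac d{2A_t}-\frac1{12A_t}\sum_i\frac1{a_i}\ge\frac d{2A_t}-g(m_t)\,\mathbb E_t\sum_i\frac1{\theta_i},$$

where $g(m)=\frac1{12(2n+m)(2n+m-1)}$.

The count $m_t$ is known to the investor and independent of $\theta$. Also, $\mathbb E\sum_i1/\theta_i=n(2n-1)$. Each value of $m_t$ occurs in at most one period with $r_t\ne\mathbf 1$, so

$$\sum_tq_t\,\mathbb Eg(m_t)=\mathbb E\sum_{t:\,r_t\ne\mathbf 1}g(m_t)\le\sum_{m\ge0}g(m)=\frac1{12(2n-1)}.$$

The subtracted terms thus total at most $n/12$ in expectation. The bound $\mathbb E[1/A_t]\ge1/\mathbb EA_t$ completes the proof. ∎

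In the applications below, the investor learns about $\theta$ only through draws from laws $H^q_\theta$. The likelihood of her observations is proportional to $\prod_i\theta_i^{n_i}$, where $n_i$ counts the occurrences of $e_i$ among these draws. This remains true under adaptive sampling, because her decisions contribute factors that do not depend on $\theta$. Hence Lemma 6 applies with $A_t=2n+\sum_in_i$.

**Proof of Theorem 7.** Draw $\theta$ as in Lemma 6, and let $P_t=D_t=H_\theta$. Then $A_t\le(k+1)(t+2n)$, and

$$\sum_{t=1}^T\frac1{t+2n}\ge\log\frac{T+2n+1}{2n+1}\ge\log\frac T{3n}.$$

Since $\frac d2\log3+\frac n{12}\le n$, Lemma 6 gives the first bound on average over $\theta$, and hence for some $\theta$.

For the second bound, fix $\theta=\mathbf 1/n$. Every algorithm has expected loss at least $T\log n$. Let $\hat\theta$ be the vector of empirical frequencies. The best constant portfolio has loss $T\log n-T\,\mathrm{KL}(\hat\theta\|\theta)$.

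The centered binomial variable $Y=T(\hat\theta_1-1/n)$ has variance $\nu=Td/n^2\ge\frac12$, and $\mathbb EY^4\le3\nu^2+\nu\le5\nu^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\nu^3/\mathbb EY^4\ge\nu/5$. By Pinsker's inequality,

$$\mathbb E\,\mathrm{Reg}\ge\frac T2\big(\mathbb E\|\hat\theta-\theta\|_1\big)^2\ge\frac{n^2\nu}{10T}=\frac d{10}.\qquad∎$$

**Proof of Theorem 8.** Set

$$\lambda=\log T,\qquad S=nN=\min\{T,\ n+C^2/n\},\qquad\tau=\left\lfloor\frac{\min\{T,\ C^2/n\}}{\lambda^3}\right\rfloor.$$

Then $\lambda>2.77$, $n\le S\le T$ and $\tau\le S/\lambda^3\le\tau+2n+1$. Draw $\theta\sim\mathrm{Dirichlet}(2,\dots,2)$. We build a random instance and first bound the average regret of an arbitrary algorithm with budget $k$.

*First stage: $t\le\tau$.* Before play, draw $y_1,y_2,\dots$ independently from $H_\theta$. Let $P_t=H_\theta$, and let $D_t$ be the empirical law of $y_1,\dots,y_{\lceil t/\lambda\rceil}$. Then

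$$\mathbb E\,\mathrm{TV}(P_t,D_t)\le\frac12\,\mathbb E\sum_i\sqrt{\frac{\theta_i}{\lceil t/\lambda\rceil}}\le\frac12\sqrt{\frac{n\lambda}t}.$$

All later predictions will be correct, so

$$\mathbb E\,\mathrm{Err}\le\sqrt{n\lambda\tau}\le C/\lambda.\tag{5}$$

We help the investor by revealing $y_1,\dots,y_{\lceil t/\lambda\rceil}$ at the start of period $t$. Given these vectors, neither $D_t$ nor its scenarios carry further information about $\theta$. Hence

$$A_t=2n+t-1+\lceil t/\lambda\rceil\le(1+1/\lambda)(t+2n).$$

Since $\log\frac{\tau+2n+1}{2n+1}\le\lambda$ and $2n+1\le3n$, it follows that

$$\sum_{t\le\tau}\frac1{A_t}\ge\Big(1-\frac1\lambda\Big)\log\frac{\tau+2n+1}{2n+1}\ge\log N-3\log\lambda-\log3-1.\tag{6}$$

*Second stage: $t>\tau$.* Suppose first that $k<\infty$ and $T>S\lambda$. Define

$$T'=T-\tau,\qquad\kappa=\log\frac T{S\lambda}\in(0,\lambda),\qquad q_t=e^{-\kappa(T-t)/T'},$$

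and let $P_t=D_t=H_\theta^{q_t}$.

Let $k_s$ be the expected number of scenarios drawn in period $s$, so that $\sum_sk_s\le kT$. For $s>\tau$, each draw is a unit vector with probability $q_s$, whatever has happened before. The prior and the first stage contribute at most $2n+2\tau\le3S$ to $A_t$. Therefore

$$\mathbb EA_t\le3S+\sum_{\tau<s\le t}q_s(1+k_s).$$

Divide by $q_t$ and sum the resulting geometric series. Using $1/(1-e^{-x})\le1+1/x$, we obtain

$$\sum_{t>\tau}\frac{\mathbb EA_t}{q_t}\le\frac{3Se^\kappa+(k+1)T}{1-e^{-\kappa/T'}}\le\frac{T+\lambda}\kappa\,(k+1)T\Big(1+\frac3\lambda\Big).$$

This bound does not depend on how the scenarios are allocated. The Cauchy–Schwarz inequality and $T'\ge T(1-\lambda^{-3})$ now give

$$\sum_{t>\tau}\frac{q_t}{\mathbb EA_t}\ge\frac{T'^2}{\sum_{t>\tau}\mathbb EA_t/q_t}\ge\frac\kappa{k+1}\Big(1-\frac2{\lambda^3}-\frac3\lambda-\frac\lambda T\Big).$$

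Since $\kappa\le\lambda$ and $2/\lambda^2+3+\lambda^2/T<4$ for $T\ge16$, we conclude that

$$\sum_{t>\tau}\frac{q_t}{\mathbb EA_t}\ge\frac1{k+1}\log\frac TS-\log\lambda-4.\tag{7}$$

In this case we apply Lemma 6 with $T_0=T$.

If instead $k=\infty$ or $T\le S\lambda$, the right side of (7) is negative. We then let $P_t=D_t=H_\theta$ for $t>\tau$ and apply Lemma 6 with $T_0=\tau$.

In both cases, every algorithm with budget $k$ has average regret at least

$$\Phi(k,C)-2d\log\lambda-3.05\,d-\frac n{12}.\tag{8}$$

*Enforcing the error bound.* Let $V$ be the supremum in the theorem. The instance $P_t=D_t=\delta_{\mathbf 1}$ shows that $V\ge0$.

Split the capital equally between the given algorithm and UP. The combination still has budget $k$. Its expected regret is at most $V+\log2$ on instances with $\mathrm{Err}\le C$. By (1), it is at most $\frac d2\lambda+2d+\log2$ on all other instances.

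By (5) and Markov's inequality, our random instance has $\mathrm{Err}>C$ with probability at most $1/\lambda$. (If $C=0$, then $\tau=0$ and $\mathrm{Err}=0$.) The average regret of the combination is therefore at most $V+\log2+\frac d2+\frac{2d}\lambda$. Comparing with (8) gives

$$V\ge\Phi(k,C)-2d\log\lambda-4.3\,d-\frac n{12}-\log2\ge\Phi(k,C)-2n\log\log T-5n.\qquad∎$$

## Appendix C. Proofs from Section 6

**Proof of Proposition 9.** Draw $\theta$ as in Lemma 6, and draw the returns independently from $H_\theta$. Let $P_t=D_t$ be the conditional law of $r_t$ given $r_1,\dots,r_{t-1}$, with $\theta$ integrated out. These predictions are correct, and they are functions of the past returns. The investor thus has the same information as an investor without predictions. The calculation in the proof of Theorem 7 applies with $k=0$. ∎

**Proof of Theorem 10.** Let $\rho=(1+C/n)^{-1}$ and $m=|\mathcal G_\rho|$. For $c\in\mathcal G_\rho$, the cell

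$$K_c=\sigma(c+[-\rho,\rho]^d)=\{w\in\Delta_n:\ e^{c_i-\rho}w_n\le w_i\le e^{c_i+\rho}w_n\text{ for }i\le d\}$$

is a convex polytope of dimension $d$. Split the capital equally among the cells. Account $c$ plays a maximizer $w^c_t$ of $\mathbb E_{r\sim D_t}\log(r^\top w)$ over $K_c$.

Apply Lemma 1 to $K_c$ and the draws $\tilde r_t$, obtaining $u^\circ_c$ and $Z_c$. Put

$$Y_c=\prod_t\frac{\tilde r_t^\top u_c^\circ}{\tilde r_t^\top w_t^c}.$$

Inequality (3) for a single period, together with independence, gives $\mathbb EY_c\le1$. By Hölder's inequality,

$$\mathbb E(Z_cY_c)^{1/9}\le(\mathbb EZ_c^{1/8})^{8/9}(\mathbb EY_c)^{1/9}\le3^{4d/9}.$$

Bounding a maximum by a sum and using Jensen's inequality yields

$$\mathbb E\max_c\log(Z_cY_c)\le9\log m+4d\log3.$$

Let $\hat u$ be the best constant portfolio for the rewritten returns. As in the proof of Theorem 5, $u=(T\hat u+\mathbf 1)/(T+n)$ lies in some cell $K_c$ and loses at most $n$ more than $\hat u$. On the original draws, the regret of account $c$ against $u$ is at most $\log(Z_cY_c)$.

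Two portfolios in the same cell have losses within $4\rho$ of each other on any return. Each replacement therefore raises this regret by at most $8\rho$. Including the cost $\log m$ of the split,

$$\mathbb E\,\mathrm{Reg}\le10\log m+4d\log3+8\rho C+n.$$

The claim follows from $m\le(4\Lambda/\rho)^d$ and $\rho C\le n$. ∎

**Proof of Theorem 11.** Let $s_1,\dots,s_T$ be the scenarios. The investor runs the universal portfolio with prior density proportional to $\prod_t(s_t^\top u)^{1/2}$.

Use $L,h,v,G$ from the proof of Lemma 1 with $K=\Delta_n$. Define $L'$ like $L$, with the scenarios in place of the returns. Since $\mathrm{Err}=0$, the two have the same law. The investor's log-wealth minus that of $u^\circ$ is

$$\log\int L\sqrt{L'}\,du-\log\int\sqrt{L'}\,du.$$

By (4) and Jensen's inequality, the second logarithm has expectation at most $\log G$.

Let $v'(u)=u^\circ+(u-u^\circ)/9=\frac56u^\circ+\frac16v(u)$. By (4) and Jensen's inequality, $\mathbb E\log L(v(u))\ge-4h(u)$. Concavity of $\log L$ and $L(u^\circ)=1$ then give $\mathbb E\log L(v'(u))\ge-\frac23h(u)$. Hence

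$$\mathbb E\log\big(L\sqrt{L'}\big)(v'(u))\ge-h(u).$$

Restrict the first integral to $v'(\Delta_n)$, change variables, and apply Jensen's inequality with the density $\pi=e^{-h}/G$:

$$\mathbb E\log\int L\sqrt{L'}\,du\ge-d\log9+\int\pi(u)\big(-h(u)-\log\pi(u)\big)du=\log G-d\log9.$$

The expected regret against $u^\circ$ is thus at most $d\log9$. By (2), $\mathbb E\,\mathrm{Reg}\le(\log9+4.4)\,d\le7d$. ∎
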